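# Threshold Entrenchment: The Logic and Complexity of Maxiconsistent Inference from Frequency Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a probability and a threshold $\theta\in[\frac12,1)$ determine an entrenchment relation in the sense of Georgatos whose maxiconsistent inference is strongly cumulative, though not always preferential. The resulting logic of flat propositional conditionals is different for each $\theta$ and has no axiomatization by rules with a bounded number of premises. For each fixed rational $\theta$ in this range, its entailment problem is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete, and refuting an invalid rule can require a sample of doubly exponential size.

## 1 Introduction

Many defaults come from counting. We expect a bird to fly because most observed birds did. The obvious way to turn counts into inference is to let $\alpha$ infer $\beta$ when the frequency of $\beta$ given $\alpha$ exceeds a threshold. Kyburg's lottery [9] shows that such conclusions cannot be conjoined.

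Georgatos [4] proposed a general mechanism for handling conflicting candidates for belief. An *entrenchment relation* says which sentences are coherent with a premise. The maximal theories made of coherent sentences give the *extensions* of the premise, and *maxiconsistent inference* keeps what all extensions share. He remarks that frequency data generate rational orderings, and that he knows of no concrete formalism for strong cumulativity.

Unlike the partial entrenchments of [5], entrenchment relations need not be transitive. This leaves room for a direct use of frequencies:

> $\alpha\preceq\beta$ when $\alpha$ holds in at most a fraction $\theta$ of the cases where $\beta$ fails.

We ask what logic this relation generates. The characterizations in [4] do not answer the question, since they rest on disjunction properties that the relation lacks.

For example, let $\theta=\frac12$ and suppose we have observed 100 animals.

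| sparrows | dogs | bats | penguins |
|---|---|---|---|
| 40 | 35 | 20 | 5 |

With no premise there are three extensions, one for each minimal majority: sparrows and dogs, sparrows and bats, dogs and bats. We therefore infer "not a penguin". We do not infer "not a bat", although its frequency is 80%. The premise "bird" has one extension, which contains "flies", while "penguin" infers "does not fly". In the language of weighted voting [17], the discarded cases are the dummy players.

We prove the following for thresholds $\theta\in[\frac12,1)$.

- *Strong cumulativity.* $\alpha$ infers $\beta$ exactly when learning $\beta$, after $\alpha$, leaves the set of sentences above the threshold unchanged. The inference satisfies Cut, Cautious Monotonicity and Loop, but not always Or (Lemma 3, Theorem 7).
- *No bounded axiomatization.* No bound on the number of premises suffices to generate the valid rules. Different thresholds have different valid rules (Theorem 9, Corollary 12).
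- *Complexity.* For each fixed rational $\theta$, deciding whether finitely many conditionals entail another is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete. This is the main result (Theorem 17).
- *Sample size.* For each fixed rational $\theta$, a doubly exponential number of observations always suffices to refute an invalid rule, and is sometimes necessary (Lemma 16, Theorem 18).

The language has no nesting, no numerals and no negated conditionals. For comparison, preferential entailment in the same language is coNP-complete [11], as is validity in the logic of linear inequalities between probabilities [2]. By the nondeterministic time hierarchy theorem, our entailment for rational $\theta$ has no polynomial-time many-one reduction to either.

The closest earlier work concerns other ways of passing from probability to inference. Hawthorne and Makinson [6] studied the plain threshold rule, and Paris and Simmonds [16] showed that it has no finite Horn axiomatization. Lin and Kelly [13] gave acceptance rules based on odds that are preferential. Leitgeb [12] proposed accepting the strongest probabilistically stable proposition. Mierzewski [15] proved a representation theorem for that rule, related it to voting games, and showed that it fails Cut and Or. Flaminio, Godo, Pino Pérez and Subirana [3] characterized the threshold belief sets that are already deductively closed. The rule studied here satisfies And and Cut but not Or, so it differs from the three rules above, and their logics do not determine ours.

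Our lower bound borrows three standard devices: Cook's tableau [1], Karp's encoding of equations in the digits of a subset sum [7], and the identification of a small set by its power sums. The work lies in making polynomially many conditionals control exponentially many unknown frequencies.

Section 2 defines threshold entrenchment, and Section 3 describes its inference. Section 4 studies entailment. Section 5 collects the results.

## 2 Threshold Entrenchment Relations

Let $\mathcal L$ be the propositional language on countably many variables, with classical consequence $\vdash$ and closure operator $\mathrm{Cn}$. A *theory* is a deductively closed set. We recall the following from [4].

**Definition 1.** An *entrenchment relation* is a reflexive relation $\preceq$ on $\mathcal L$ that respects logical equivalence and such that $\alpha\vdash\beta$ and $\beta\preceq\gamma$ imply $\alpha\preceq\gamma$. Put
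$$\mathrm{Coh}(\alpha)=\{\gamma\mid\gamma\not\preceq\neg\alpha\}.$$
The *extensions* of $\alpha$ are the theories $\mathrm{Cn}(U,\alpha)$, where $U$ is maximal among the theories included in $\mathrm{Coh}(\alpha)$. We write $\alpha\mid\!\sim\beta$ if $\beta$ belongs to every extension of $\alpha$.

A *probability* $P$ is a finitely additive probability on $\mathcal L$ modulo logical equivalence. It has *finite support* if it is given by weights on finitely many valuations. We often leave such weights unnormalized. A *sample* is a nonempty finite multiset of valuations, regarded as a probability through its relative frequencies.

Throughout the paper,
$$\tfrac12\le\theta<1\qquad\text{and}\qquad\kappa=(1-\theta)/\theta .$$

**Definition 2.** The *threshold entrenchment* of $P$ is given by
$$\alpha\preceq\beta\quad\text{iff}\quad P(\alpha\land\neg\beta)\le\theta P(\neg\beta).$$

The conditions of Definition 1 are immediate, and
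$$\mathrm{Coh}(\alpha)=\{\gamma\mid P(\gamma\land\alpha)>\theta P(\alpha)\}.$$

To see what is missing, let $\theta=\frac12$ and let $a,b,c$ be exclusive sentences of probability $\frac13$. Then $a\preceq\bot$, $b\preceq\bot$ and $a\lor b\preceq a$, but $a\lor b\not\preceq\bot$. So Transitivity and the Weak Left Disjunction of [4] both fail.

## 3 Maxiconsistent Inference and Negligibility

From now on, $\mid\!\sim$ is the inference of a threshold entrenchment. We first eliminate the reference to maximal theories.

**Lemma 3.** *The following are equivalent.*

1. $\alpha\mid\!\sim\beta$.
2. *For every $\gamma\in\mathrm{Coh}(\alpha)$, also $\gamma\land\beta\in\mathrm{Coh}(\alpha)$.*
3. $\mathrm{Coh}(\alpha)=\mathrm{Coh}(\alpha\land\beta)$.

*Proof.* If $P(\alpha)=0$, then $\mathrm{Coh}(\alpha)$ is empty, there are no extensions, and all three statements hold. Assume $P(\alpha)>0$. Note that $\mathrm{Coh}(\alpha)$ contains the consequences of each of its members.

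Suppose (2). If $U\subseteq\mathrm{Coh}(\alpha)$ is a theory, each member of $\mathrm{Cn}(U,\beta)$ follows from some $\gamma\land\beta$ with $\gamma\in U$. Thus $\mathrm{Cn}(U,\beta)\subseteq\mathrm{Coh}(\alpha)$, and every maximal $U$ contains $\beta$. This proves (1). The case $\beta=\alpha$ shows that the extensions are the maximal theories themselves.

Suppose (1), and let $\gamma\in\mathrm{Coh}(\alpha)$. By Zorn's lemma, $\mathrm{Cn}(\gamma)$ lies in a maximal theory inside $\mathrm{Coh}(\alpha)$. That theory contains $\gamma\land\beta$, which proves (2).

Clearly (3) implies (2), and (2) implies $\mathrm{Coh}(\alpha)\subseteq\mathrm{Coh}(\alpha\land\beta)$. For the other inclusion, let $\gamma\in\mathrm{Coh}(\alpha\land\beta)$. Then
$$P((\gamma\lor\neg\beta)\land\alpha)=P(\gamma\land\alpha\land\beta)+P(\alpha\land\neg\beta)>\theta P(\alpha).$$
Applying (2) to $\gamma\lor\neg\beta$ puts $\gamma\land\beta$, and hence $\gamma$, in $\mathrm{Coh}(\alpha)$. ∎

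In particular, the consequences of $\alpha$ depend only on $\mathrm{Coh}(\alpha)$, and $\alpha\mid\!\sim\bot$ holds exactly when $P(\alpha)=0$.

**Lemma 4.** *If $\alpha\mid\!\sim\beta$ and $P(\alpha\land\neg\beta')\le P(\alpha\land\neg\beta)$, then $\alpha\mid\!\sim\beta'$.*

*Proof.* Let $\gamma\in\mathrm{Coh}(\alpha)$, and put $\delta=(\gamma\land\beta\land\beta')\lor(\neg\beta\land\beta')$. The hypothesis gives $P(\alpha\land\neg\beta\land\beta')\ge P(\alpha\land\beta\land\neg\beta')$. Hence
$$P(\alpha\land\delta)\ge P(\alpha\land\gamma\land\beta)>\theta P(\alpha).$$
By Lemma 3, $\delta\land\beta\in\mathrm{Coh}(\alpha)$, and this sentence implies $\gamma\land\beta'$. ∎

It is convenient to describe a conditional by its exceptions and its instances.

**Definition 5.** For exclusive sentences $\nu$ and $\mu$, we write $\nu\lhd\mu$ for the conditional $\nu\lor\mu\mid\!\sim\mu$, and say that $\nu$ is *negligible against* $\mu$.

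Thus $\alpha\mid\!\sim\beta$ is equivalent to $(\alpha\land\neg\beta)\lhd(\alpha\land\beta)$. Moreover, $\nu\lhd\mu$ fails exactly when some $\sigma$ with $\sigma\vdash\mu$ satisfies
$$P(\sigma)\le\theta\,(P(\mu)+P(\nu))<P(\sigma)+P(\nu).\tag{$*$}$$
Indeed, a counterexample $\gamma$ to Lemma 3(2) gives $\sigma=\gamma\land\mu$, and such a $\sigma$ gives the counterexample $\gamma=\sigma\lor\nu$.

**Lemma 6.** *Let each of $\nu,\nu'$ be exclusive with $\mu$.*

1. *If $\nu\lhd\mu$, then $P(\nu)\le\kappa P(\mu)$.*
2. *If $P$ has finite support and one valuation satisfying $\mu$ has weight above $\theta P(\nu\lor\mu)$, then $\nu\lhd\mu$. When that valuation carries all the weight of $\mu$, the hypothesis reads $P(\nu)<\kappa P(\mu)$.*
3. *If $\nu\lhd\mu$ and $P(\nu')\le P(\nu)$, then $\nu'\lhd\mu$.*
4. *If $P(\nu)>0$ and $P(\sigma)=\theta P(\mu)$ for some $\sigma\vdash\mu$, then $\nu\lhd\mu$ fails.*

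*Proof.* If $P(\nu)>\kappa P(\mu)$, then $\sigma=\mu$ satisfies $(*)$. This proves (1). In (2), since $\theta\ge\frac12$, the set $\mathrm{Coh}(\nu\lor\mu)$ consists of the sentences true in the given valuation, so Lemma 3 applies. For (3) and (4), rewrite $(*)$ as
$$-(1-\theta)P(\nu)<P(\sigma)-\theta P(\mu)\le\theta P(\nu).\qquad∎$$

Following [4, 8], a relation is *strongly cumulative* if it has these properties:

- The consequences of $\alpha$ form a theory that contains $\alpha$ and depends only on $\mathrm{Cn}(\alpha)$.
- If $\alpha\mid\!\sim\beta$, then $\alpha$ and $\alpha\land\beta$ have the same consequences (Cut and Cautious Monotonicity).
- If $\alpha_0\mid\!\sim\alpha_1,\dots,\alpha_n\mid\!\sim\alpha_0$, then $\alpha_0\mid\!\sim\alpha_n$ (Loop).

A *preferential* relation also satisfies Or: from $\alpha\mid\!\sim\gamma$ and $\beta\mid\!\sim\gamma$ infer $\alpha\lor\beta\mid\!\sim\gamma$.

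**Theorem 7.** *Let $\theta\in[\frac12,1)$. The relation $\mid\!\sim$ is strongly cumulative for every $P$, and fails Or for some $P$.*

*Proof.* Everything in strong cumulativity except Loop follows from Definition 1 and Lemma 3.

Given the premises of Loop, read indices modulo $n+1$ and choose $i$ maximizing $P(\alpha_i\land\neg\alpha_{i+1})$. Lemma 4 gives $\alpha_i\mid\!\sim\alpha_j\to\alpha_{j+1}$ for every $j$. Hence $\alpha_i$ infers every $\alpha_j$. In particular $\alpha_i$ and $\alpha_{i-1}$ infer each other, so
$$\mathrm{Coh}(\alpha_i)=\mathrm{Coh}(\alpha_i\land\alpha_{i-1})=\mathrm{Coh}(\alpha_{i-1}).$$
Thus $\alpha_{i-1}$ also infers every $\alpha_j$. Repeating this step, we reach $\alpha_0$.

For Or, take three valuations, satisfying exclusive sentences $a,b,c$ respectively. Give them weights $\theta$, $1-\theta$ and $\varepsilon$, where $0<\varepsilon<\kappa(1-\theta)$. By Lemma 6(2), both $a\lor c$ and $b\lor c$ infer $\neg c$. By Lemma 6(4), $a\lor b\lor c$ does not. ∎

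## 4 Entailment and its Complexity

We now study the rules that hold whatever the data are.

**Definition 8.** Let $K$ be a finite set of conditionals and $\chi$ a conditional. A *countermodel* to $(K,\chi)$ is a probability whose inference satisfies $K$ but not $\chi$. If there is none, we write $K\models_\theta\chi$ and call $(K,\chi)$ a *valid rule* with $|K|$ premises.

### 4.1 Rules with Boundedly Many Premises

**Theorem 9.** *For every $\theta\in[\frac12,1)$ and $n\ge1$, some valid rule with $n+1$ premises cannot be derived by repeated use of valid rules with at most $n$ premises. In particular, no finite set of rule schemata, each with a fixed number of premises, axiomatizes $\models_\theta$.*

*Proof.* Take variables $p_i,q_i$ for $0\le i\le n$, and let $\omega=\bigvee_i(p_i\land\neg q_i)$. The premises are
$$\chi_i:\quad\omega\land p_i\mid\!\sim q_i,$$
and the conclusion is $\omega\mid\!\sim\bot$.

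To prove validity, suppose the premises hold and $P(\omega)>0$. Among the complete conjunctions of these variables that imply $\omega$, let $\tau$ be a most probable one. Choose $i$ with $\tau\vdash p_i\land\neg q_i$. Every complete conjunction $\tau'$ satisfies
$$P(\omega\land p_i\land\tau')\le P(\tau)\le P(\omega\land p_i\land\neg q_i).$$
By Lemma 4, $\omega\land p_i$ infers every $\neg\tau'$, and so infers $\bot$. This contradicts $P(\omega\land p_i)\ge P(\tau)>0$.

For a conditional $\chi$ of the form $\alpha\mid\!\sim\beta$, let $X$, $G$ and $N$ be the sets of valuations satisfying $\alpha$, $\alpha\land\beta$ and $\alpha\land\neg\beta$. Let $X_i,G_i,N_i$ be the corresponding sets for $\chi_i$. Put $\chi$ in $\mathcal R$ if
$$N=\emptyset,\qquad\text{or}\qquad G_i\subseteq G\text{ and }X\subseteq X_i\text{ for some }i.$$
The set $\mathcal R$ contains the premises. It omits the conclusion, because $\omega$ is consistent and each $G_i$ is nonempty. We show that $\mathcal R$ is closed under valid rules with at most $n$ premises.

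By Theorem 7, each member of $\mathcal R$ follows from at most one $\chi_i$. It therefore suffices to prove the following claim.

*If $J\subsetneq\{0,\dots,n\}$ and $\chi\notin\mathcal R$, then $(\{\chi_j\mid j\in J\},\chi)$ has a countermodel of finite support.*

We use induction on $|J|$. Call a valuation *free* if it lies in no $N_j$ with $j\in J$. Fix $y\in N$.

*Case 1: $N$ contains a free valuation.* Put all weight on that valuation. This case covers $J=\emptyset$.

*Case 2: some free $v$ lies in $G_i\setminus X$ for an $i\in J$.* Apply the induction hypothesis to $J'=\{j\in J\mid v\notin G_j\}$, and then add a large weight to $v$. This affects neither $\chi$ nor the $\chi_j$ with $j\in J'$, since $v$ satisfies none of their antecedents. The remaining $\chi_j$ hold by Lemma 6(2).

*Case 3: otherwise.* Every free member of $G_j$, for $j\in J$, now lies in $G$. Fix $l\notin J$. For each $j\in J$, choose $v_j$ satisfying $p_l\land\neg q_l$, $p_j\land q_j$, and $\neg p_i$ for all $i\in J\setminus\{j\}$. Then $v_j\in G_j$ is free, so $v_j\in G$.

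If $|J|\ge2$, let $V=\{v_j\mid j\in J\}$. If $J=\{j\}$, then $G_j\subseteq G$. Since $\chi\notin\mathcal R$, there is then some $v\in X\setminus X_j$. It is free, hence in $G$, and we let $V=\{v_j,v\}$.

Give one member of $V$ weight $\theta$, and give the others positive weights totalling $1-\theta$. Give $y$ a sufficiently small positive weight. By Lemma 6(4), $\chi$ fails. For $j\in J$, the support meets $X_j$ only in $v_j$ and possibly $y$, so $\chi_j$ holds by Lemma 6(2). ∎

### 4.2 Expressing Conditions on Weights

For the lower bound we need a more convenient language than conditionals. We define it here and translate it back.

**Definition 10.** The *points* of a *system* are the strings in $\Omega=\{0,1\}^k$ and finitely many *parameters*. A *region* is a set of points, given by a formula in $k$ variables together with a list of parameters.

A weighting $w$ assigns a nonnegative real to each point and is extended additively to sets. The name of a parameter also denotes its weight. A *term* is a linear combination of weights of nonempty regions, with rational coefficients written in binary. A system has finitely many conditions of the following kinds.

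- **(N)** $Y\lhd Z$, for disjoint regions. No $S\subseteq Z$ satisfies $w(S)\le\theta w(Y\cup Z)<w(S)+w(Y)$.
- **(B)** $w(Y_1)+\dots+w(Y_r)<\kappa w(D)$, for regions $Y_i$ and $D$, with repetitions allowed.
- **(I)** $s<t$, for terms $s,t$.
- **(G)** $\mathrm{gap}(Y;s,t)$. We have $s<t$, and no subset of the region $Y$ has weight in $[s,t]$.
- **(W)** $\mathrm{gaps}(Y;Q;s,t)$. Here $u$ is a distinguished parameter, and $Q\subseteq\{0,\dots,2^\ell-1\}$ is given by a nondeterministic Boolean circuit. We have $s<t$ and $w(Y),|s|,|t|<2^\ell u$, and no subset of $Y$ has weight in $[vu+s,\,vu+t]$ for any $v\in Q$.

A *solution* is a weighting that satisfies all conditions. It is *positive* if every point has positive weight. A system $\Sigma$ *reduces to* a system $\Sigma'$, which may have more parameters, if:

- every solution of $\Sigma'$ restricts to a solution of $\Sigma$;
- every positive solution of $\Sigma$ extends to a positive solution of $\Sigma'$.

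The next lemma shows that the failure of a single conclusion can enforce any number of strict inequalities.

**Lemma 11.** *Let $\Sigma$ have only conditions of kinds (N) and (B). In polynomial time, and independently of $\theta$, one can construct $(K,\chi)$, with the points named by exclusive sentences, so that:*

1. *in every countermodel, the probabilities of the points form a solution of $\Sigma$;*
2. *if $\Sigma$ has a positive solution, there is a countermodel.*

*Proof.* Let $B$ be the set of all points of $\Sigma$. Add a parameter $h$, and let $\chi$ be $B\lhd\{h\}$. Put the conditions (N) in $K$. For each condition (B), add new parameters $c_1,\dots,c_r$ and the premises
$$Y_i\lhd\{c_i\}\quad(1\le i\le r),\qquad\qquad (B\setminus D)\cup\{c_1,\dots,c_r\}\ \lhd\ \{h\}.$$

To read these as conditionals, add one propositional variable for each parameter. Name $a\in\Omega$ by the complete conjunction that agrees with $a$ and makes all new variables false. Name a parameter by the complete conjunction that makes only its own variable true. Every region is then defined by a formula of polynomial size.

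Consider a countermodel. Every set of points is defined by a sentence, so $(*)$ gives the conditions (N). Since $\chi$ fails, Lemma 6(3) gives $w(B\setminus D)+\sum_ic_i<w(B)$. With Lemma 6(1), we obtain
$$\sum_iw(Y_i)\le\kappa\sum_ic_i<\kappa w(D).$$

Conversely, take a positive solution. For each condition (B), choose $c_i>w(Y_i)/\kappa$ with $\sum_ic_i<w(D)$. Choose $h>0$ so that $\kappa h$ is below $w(B)$ but above each of the numbers $w(B\setminus D)+\sum_ic_i$. Put the weight of each point on one valuation satisfying its name. The premises hold by $(*)$ and Lemma 6(2), and $\chi$ fails by Lemma 6(1). ∎

**Corollary 12.** *Distinct thresholds in $[\frac12,1)$ have distinct entailment relations.*

*Proof.* For positive integers $r,m$, consider the conditions
$$x_j<\kappa y\quad(1\le j\le m),\qquad\qquad \underbrace{y+\dots+y}_{r}<\kappa\,w(\{x_1,\dots,x_m\}).$$
They have a positive solution if $r/m<\kappa^2$, and no solution otherwise. So the rule of Lemma 11 is valid exactly when $\kappa^2\le r/m$. The valid rules therefore determine $\kappa$, and hence $\theta$. ∎

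**Lemma 13.** *Fix a rational $\theta\in[\frac12,1)$. Every system reduces, in polynomial time, to one with only conditions (N) and (B).*

*Proof.* We remove the other kinds in turn.

*Removing (W).* Keep the side inequalities as conditions (I). We may assume that the circuit consists of NAND gates. Take $0$–$1$ unknowns for its inputs, including the bits $v_j$ of $v$, and for its gates. Add an unknown $\bar v_j$ for each bit of $v$, and a slack unknown for each gate. Impose these equations:

- $v_j+\bar v_j=1$ for each $j$;
- $x+y+2o+r=3$ for each gate with inputs $x,y$, output $o$ and slack $r$;
- the output of the circuit equals $1$.

The gate equation can be solved for $r$ exactly when $o$ is the NAND of $x$ and $y$. So the values of $v$ occurring in solutions are exactly the members of $Q$.

Each side of each equation lies between $0$ and $5$. Multiplying the equations by distinct powers of $6$ and adding them therefore gives one equivalent equation $\sum_ia'_ix_i=R'$. Put
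$$R=2^{\ell+2}R'+2^\ell-1,\qquad a_i=\begin{cases}2^{\ell+2}a'_i+2^j&\text{if }x_i\text{ is }\bar v_j,\\ 2^{\ell+2}a'_i&\text{otherwise.}\end{cases}$$
A solution gives $\sum_ia_ix_i=R-v$. Any other assignment gives $|\sum_ia_ix_i-R|>2^{\ell+1}$. Discard any $a_i$ equal to $0$, and let $m$ be the number remaining.

Add parameters $\eta,f_1,\dots,f_m$, the inequalities $-\eta<f_i-a_iu<\eta$, and the condition
$$\mathrm{gap}\big(Y\cup\{f_1,\dots,f_m\};\ Ru+s-m\eta,\ Ru+t+m\eta\big).$$
If a subset of $Y$ has weight in $[vu+s,vu+t]$ with $v\in Q$, then adjoining the $f_i$ selected by a solution for $v$ violates this gap.

Conversely, given a positive solution of (W), put $f_i=a_iu$. Suppose $S\subseteq Y$ and $w(S)+u\sum_ia_ix_i\in[Ru+s,Ru+t]$. The side inequalities give $|\sum_ia_ix_i-R|<2^{\ell+1}$. Hence $\sum_ia_ix_i=R-v$ with $v\in Q$, contradicting (W). So the closed interval $[Ru+s,Ru+t]$ is avoided. There are finitely many subsets, so a sufficiently small $\eta>0$ works.

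*Removing (G).* Keep $s<t$. Add parameters $n,b,c$, put $X=Y\cup\{n,b,c\}$, and impose
$$\{n\}\lhd Y\cup\{b,c\},\qquad\theta w(X)-n<b+s,\qquad b+t<\theta w(X).$$
If $S\subseteq Y$ had weight in $[s,t]$, then $S\cup\{b\}$ would violate the first condition.

Conversely, given a positive solution of (G), choose $s'<s$ and $t'>t$ so that subsets of $Y$ still avoid $[s',t']$. Put $n=t'-s'$. Take $b$ large, and determine $c$ by $\theta w(X)=b+t'$. Then $c-\kappa b$ does not depend on $b$, so $c$ is also large. Both inequalities hold. It remains to see that no subset of $Y\cup\{b,c\}$ has weight in $[b+s',b+t']$.

- Subsets containing $b$ but not $c$ avoid this interval by the choice of $s',t'$.
- Subsets containing neither are too light, and subsets containing both are too heavy.
- Subsets containing $c$ but not $b$ are too light if $\theta>\frac12$, since then $\kappa<1$. If $\theta=\frac12$, then $w(Y\cup\{b,c\})=2b+s'+t'$, and taking complements reduces this case to the first.

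*Removing (I).* Clear denominators, move negative summands to the other side, and expand coefficients in binary. Every summand now has the form $2^lw(Y)$.

Replace such a summand on the left, for $l\ge1$, by a parameter $y_l$ subject to $2w(Y)<y_1$ and $2y_i<y_{i+1}$. On the right, do the same with these inequalities reversed. The new inequalities imply the old one. A positive solution extends by taking each $y_i$ close enough to $2^iw(Y)$, on the appropriate side. Writing $2y$ as $y+y$, we are left with inequalities of the form
$$\sum_iw(Y_i)<\sum_jw(Z_j).$$

Let $\kappa=p/q$ with $p,q$ positive integers. For each $j$, add parameters $x_{j1},\dots,x_{jq^2}$, and let $D$ be the set of all these parameters. Replace the inequality by the conditions (B)
$$x_{jl}<\kappa w(Z_j)\quad\text{for all }j,l,\qquad\qquad p^2\sum_iw(Y_i)<\kappa w(D),$$
where the constant factor $p^2$ is written by repetition. They imply the inequality, because $\kappa w(D)\le\kappa^2q^2\sum_jw(Z_j)=p^2\sum_jw(Z_j)$. A positive solution extends by taking each $x_{jl}$ slightly below $\kappa w(Z_j)$. ∎

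### 4.3 Imposing Exponentially Many Equations

We now make the weight of each $a\in\Omega$ store three things: the string $a$, a freely chosen bit $g(a)$, and a small real number $e(a)$. Gaps will then impose approximate equations on the numbers $e(a)$.

**Definition 14.** Fix a constant $d\ge1$. A *test* is a pair $(T,\pi)$ with $T\subseteq\Omega$, $1\le|T|\le d$ and $\pi:T\to\{0,1\}$. Let $\mathcal T$ be a set of tests given by a circuit. For $g:\Omega\to\{0,1\}$, call $T$ *$g$-active* if $(T,g|_T)\in\mathcal T$. Put
$$M=2^{(k+1)d+k+3},\qquad H=M^{k+d},\qquad2^\ell=MH,\qquad\rho=\frac1{4d}.$$

For $a\in\Omega$ and a bit $\epsilon$, read $a$ as a binary number and let $m=2a+\epsilon$. The integer $\mathrm{code}(a,\epsilon)$ has the following digits in base $M$, most significant first:
$$1,\ a_1,\dots,a_k,\ m,\ m^2,\dots,m^d .$$

For $0\le v<2^\ell$, written with $k+d+1$ digits, let $v^{(0)},\dots,v^{(k)}$ be its first $k+1$ digits. For $1\le j\le k$ and a bit $\sigma$, put $\Omega_{j\sigma}=\{a\mid a_j=\sigma\}$. Call $v$ *$(j,\sigma)$-admissible* if both of the following hold:

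- $v^{(j)}=\sigma v^{(0)}$;
- $v=0$, or $v$ is a code, or $0<v^{(i)}<v^{(0)}$ for some $1\le i\le k$.

Let $Q_{\rm all}=\{0,\dots,2^\ell-1\}$, and let $Q_{j\sigma}$ consist of its members that are not $(j,\sigma)$-admissible. Let
$$Q_{\mathcal T}=\Big\{\sum_{a\in T}\mathrm{code}(a,\pi(a))\ \Big|\ (T,\pi)\in\mathcal T\Big\}.$$
The system $\Sigma(\mathcal T)$ has parameters $u,z$ and these conditions:

- **(S1)** $\mathrm{gaps}(\Omega;Q_{\rm all};\rho u,(1-\rho)u)$;
- **(S2)** $\mathrm{gaps}(\Omega_{j\sigma};Q_{j\sigma};-\rho u,\rho u)$ for all $j,\sigma$;
- **(S3)** $(2^k-\frac12)Hu<w(\Omega)<(2^k+1)Hu$;
- **(S4)** $\mathrm{gaps}(\Omega;Q_{\mathcal T};z,u/2)$ and $\mathrm{gaps}(\Omega;Q_{\mathcal T};-u/2,-z)$.

This system can be constructed in time polynomial in $k$ and the size of the circuit for $\mathcal T$. The circuit for $Q_{\mathcal T}$ guesses the test. By the choice of $M$, adding at most $2^k$ codes causes no carries, and
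$$H\le\mathrm{code}(a,\epsilon)<H+H/2^{k+3}.$$

**Lemma 15.** *Write $e(S)$ for $\sum_{a\in S}e(a)$.*

1. *Every solution of $\Sigma(\mathcal T)$ has $u>0$ and is of the form $w(a)=\mathrm{code}(a,g(a))\,u+e(a)$, where $|e(a)|<\rho u$ for all $a$, and $|e(T)|<z$ for every $g$-active $T$.*
2. *Suppose $\sum_a|e(a)|<\rho$, that $e(T)=0$ for every $g$-active $T$, and that $0<z<\frac12$. Then $u=1$ and $w(a)=\mathrm{code}(a,g(a))+e(a)$ give a positive solution.*

*Proof.* (1) By (S3), $u>0$. The conditions are homogeneous, so assume $u=1$. Then $w(\Omega)<2^\ell-1$. By (S1), each $w(a)$ is at distance less than $\rho$ from some $v_a\in Q_{\rm all}$.

By (S2), $v_a$ is $(j,a_j)$-admissible for every $j$. Thus $v_a^{(j)}=a_jv_a^{(0)}$ for every $j$, and none of these digits lies strictly between $0$ and $v_a^{(0)}$. So $v_a$ is $0$, $\mathrm{code}(a,0)$ or $\mathrm{code}(a,1)$. If some $v_a$ were $0$, then
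$$w(\Omega)<(2^k-1)H+H/8+2^k\rho<(2^k-\tfrac12)H,$$
contrary to (S3). This defines $g$ and $e$.

If $T$ is $g$-active, then $w(T)=v+e(T)$ with $v\in Q_{\mathcal T}$ and $|e(T)|<d\rho=\frac14$. Now (S4) gives $|e(T)|<z$.

(2) For $S\subseteq\Omega$, put $v(S)=\sum_{a\in S}\mathrm{code}(a,g(a))$, so that $|w(S)-v(S)|<\rho$. This gives (S1), (S3) and all side inequalities.

If $S\subseteq\Omega_{j\sigma}$, then $v(S)$ is $(j,\sigma)$-admissible. Indeed, there are no carries, and two distinct members of $S$ differ in some bit. No other integer is within $\rho$ of $w(S)$, so (S2) holds.

For (S4), suppose $|w(S)-v|\le\frac12$, where $v$ comes from $(T,\pi)\in\mathcal T$. Then $v=v(S)$. The leading digit gives $|S|=|T|\le d$. The last $d$ digits show that
$$\{2a+g(a)\mid a\in S\}\qquad\text{and}\qquad\{2a+\pi(a)\mid a\in T\}$$
have the same first $d$ power sums. By Newton's identities these sets coincide. Hence $S=T$ is $g$-active and $w(S)=v$, which lies in neither forbidden interval. ∎

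### 4.4 Complexity and Sample Size

We use the following standard characterization [14, Lemma 7]. A language $L$ is in $\mathrm{NEXP}^{\mathrm{NP}}$ exactly when there are a polynomial $p$ and a polynomial-time predicate $F$ such that
$$x\in L\quad\text{iff}\quad\exists y\,\forall y'\ F(x,y,y'),$$
where $y,y'$ range over binary words of length at most $2^{p(|x|)}$. By padding, we may take the lengths to be exact.

**Lemma 16.** *Fix a rational $\theta\in[\frac12,1)$. If $(K,\chi)$ has $n$ variables and a countermodel, then some sample of size $2^{2^{O(n)}}$ is a countermodel. Non-entailment is in $\mathrm{NEXP}^{\mathrm{NP}}$.*

*Proof.* Let $P$ be a countermodel, and let $\gamma$ refute the condition of Lemma 3(2) for $\chi$. Take a further variable $r$. Let $\varphi^*$ result from $\varphi$ by fixing the $n$ variables, substituting $\gamma$ for $r$, and substituting $\bot$ for all other variables. Put $P'(\varphi)=P(\varphi^*)$.

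For each antecedent $\alpha$ in the rule, $\varphi$ is coherent with $\alpha$ under $P'$ exactly when $\varphi^*$ is under $P$. By Lemma 3, $P'$ satisfies $K$, and $r$ witnesses the failure of $\chi$. So we have a countermodel given by weights $w$ on $m=2^{n+1}$ valuations.

Scale $w$ so that every positive number of the form $w(S)-\theta w(X)$ is at least $1$, where $X$ is the set of these valuations satisfying an antecedent and $S\subseteq X$. For each such pair, record whichever of
$$w(S)-\theta w(X)\ge1,\qquad w(S)-\theta w(X)\le0$$
holds. Together with $w\ge0$, these inequalities define a nonempty polyhedron whose points are all countermodels.

The polyhedron lies in the nonnegative orthant, so it has a vertex. After clearing the denominator of $\theta$, all coefficients are bounded integers. By Cramer's rule, a positive integer multiple of the vertex has integer coordinates of size $2^{O(m\log m)}$. This multiple is the required sample.

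To certify non-entailment, guess the counts in binary and a set of valuations witnessing the failure of $\chi$. Then check Lemma 3(2) for the premises, universally over all sets of valuations. This has the form stated above. ∎

**Theorem 17.** *For every fixed rational $\theta\in[\frac12,1)$, deciding $K\models_\theta\chi$ is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete under polynomial-time many-one reductions. The problem is unchanged if only samples are allowed as countermodels.*

*Proof.* Lemma 16 gives the upper bound and the last assertion.

For hardness, fix $L\in\mathrm{NEXP}^{\mathrm{NP}}$ and $F$ as above. Given $x$, we construct in polynomial time a system that has a positive solution if $x\in L$, and no solution if $x\notin L$. Lemmas 13 and 11 then reduce $L$ to non-entailment.

*An exact cover problem.* Take the computation tableau of a deterministic one-tape machine for $F$ on inputs $(x,y,y')$, and require the computation to reject. Its cells take values in a fixed finite alphabet $\Gamma$. The initial and final conditions restrict the values permitted in individual cells. Each transition constraint involves at most four cells, and each cell occurs in at most four constraints.

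The cells holding $y$ have values $0,1$ and are called *choice cells*. Thus $x\in L$ exactly when some assignment to the choice cells extends to no solution of the tableau.

The *elements* are the cells $c$, the constraints $C$, and the triples $(C,c,\sigma)$ with $c$ in $C$ and $\sigma\in\Gamma$. There are two kinds of *blocks*:

- For each value $\sigma$ permitted in $c$, the block $[c,\sigma]$ consists of $c$ and all triples $(C,c,\sigma)$.
- For each assignment $\tau$ satisfying $C$, the block $[C,\tau]$ consists of $C$ and all triples $(C,c,\sigma)$ with $\sigma\ne\tau(c)$.

An exact cover of the elements selects one value for each cell and one satisfying assignment for each constraint. The triples are covered exactly once precisely when these selections agree. So exact covers correspond to solutions of the tableau.

For a suitable $k$ polynomial in $|x|$, name the elements by distinct strings of $U=\Omega_{1,0}$ and the blocks by distinct strings of $\Omega_{1,1}$, using binary tableau coordinates. Names and incidences can then be computed in time polynomial in $|x|$. Call the remaining strings *idle*.

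Given $g:\Omega\to\{0,1\}$, call a block *$g$-allowed* unless it is $[c,\sigma]$ with $c$ a choice cell and $\sigma\neq g(c)$. Then
$$x\in L\quad\text{iff}\quad\text{for some }g,\text{ there is no exact cover by }g\text{-allowed blocks}.$$

*The system.* For a block $A$, let $T_A$ consist of the name of $A$ and the names of its elements. Its size is at most the constant $d=2+4|\Gamma|$. Choose $\mathcal T$ so that the $g$-active sets are the idle singletons and the sets $T_A$ with $A$ $g$-allowed. This is possible because $c\in T_{[c,\sigma]}$, so the restriction of $g$ to $T_A$ determines whether $A$ is allowed. A circuit for $\mathcal T$ can be built in polynomial time.

Add to $\Sigma(\mathcal T)$ the condition

- **(S5)** $\mathrm{gaps}\big(\Omega_{1,1};\,Q_{\rm all};\,-w(U)-2^kz,\,-w(U)+2^kz\big)$.

*A solution implies $x\in L$.* Take $g,e$ from Lemma 15(1). Suppose $S$ is an exact cover by $g$-allowed blocks. The sets $T_A$ for $A\in S$, together with the idle singletons in $U$, partition $S\cup U$ into at most $2^k$ active sets. Hence $|e(S\cup U)|<2^kz$. But
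$$w(S)=vu-w(U)+e(S\cup U),$$
where $v\in Q_{\rm all}$ is the sum of the codes over $S\cup U$. This violates (S5). So there is no such cover, and $x\in L$.

*If $x\in L$, there is a positive solution.* Take $g$ admitting no exact cover. List the elements as $b_0,\dots,b_{r-1}$. Put $e=0$ on idle strings, and
$$e(b_i)=-\lambda2^{ki},\qquad e(A)=\begin{cases}\lambda\sum_{b_i\in A}2^{ki}&\text{if the block }A\text{ is }g\text{-allowed},\\ \lambda2^{kr}&\text{otherwise.}\end{cases}$$
Here $e(A)$ is the value at the name of $A$, and $\lambda>0$ is so small that $\sum_a|e(a)|<\rho$. Put $z=\lambda/2^{k+1}$. Every active set has $e$-sum zero, so Lemma 15(2) gives a positive solution of $\Sigma(\mathcal T)$ with $u=1$. It also satisfies the side inequalities of (S5).

Suppose $S\subseteq\Omega_{1,1}$ violates (S5). Then $e(S\cup U)$ is within $\lambda/2$ of an integer. Both $|e(S\cup U)|$ and $\lambda$ are below $\frac14$, so that integer is $0$. Since $e(S\cup U)$ is an integer multiple of $\lambda$, it equals $0$. Therefore
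$$e(S)=\lambda\sum_{i<r}2^{ki}.$$
The right side is below $\lambda2^{kr}$, so all blocks in $S$ are allowed. Each element belongs to fewer than $2^k$ of them. By uniqueness of expansions in base $2^k$, each belongs to exactly one. We have found an exact cover by $g$-allowed blocks, a contradiction. ∎

The same construction shows that the doubly exponential bound of Lemma 16 cannot be avoided.

**Theorem 18.** *Fix a rational $\theta\in[\frac12,1)$. For every $n$ there is an invalid rule, of length polynomial in $n$, that holds in every sample of at most $2^{2^n}$ observations.*

*Proof.* Let $k=n+3$, $r=2^{n+1}$ and $d=3$. For $0\le i<r$, obtain $x_i,y_i,y'_i\in\Omega$ by prefixing $00,01,10$, respectively, to the binary expansion of $i$. For $i<r-1$, make the sets
$$\{x_i,y_i\},\qquad\{x_i,y'_i\},\qquad\{y_i,y'_i,x_{i+1}\}$$
active for every $g$. Add to $\Sigma(\mathcal T)$ the inequality
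$$\mathrm{code}(x_0,1)\,u+4z<w(x_0),$$
and form a rule by Lemmas 13 and 11.

The system has a positive solution. In Lemma 15(2), take $g\equiv1$, $e(x_i)=\lambda2^i$, $e(y_i)=e(y'_i)=-\lambda2^i$, $e=0$ elsewhere, and $z=\lambda/5$, with $\lambda$ small. So the rule is invalid.

In any countermodel, Lemma 15(1) gives $z>0$ and
$$e(x_{i+1})>-e(y_i)-e(y'_i)-z>2e(x_i)-3z .$$
Also $e(x_0)>4z$, because $\mathrm{code}(x_0,0)<\mathrm{code}(x_0,1)$. By induction, $e(x_i)-3z>2^iz$. Hence
$$u>e(x_{r-1})>2^{r-1}z .$$
The parameters $u$ and $z$ are probabilities of sentences. In a sample, $z>0$ requires at least one observation. So $u$ requires more than $2^{r-1}\ge2^{2^n}$ observations. ∎

## 5 Conclusion

Since entrenchment relations need not be transitive, conditional frequencies can serve as an entrenchment directly. Their maxiconsistent inference is a concrete form of reasoning that is strongly cumulative without being preferential. The table lists what we have proved about it.

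| Property | Thresholds in $[\frac12,1)$ | Result |
|---|---|---|
| Strongly cumulative; Or can fail | all | Theorem 7 |
| No axiomatization with boundedly many premises | all | Theorem 9 |
| The valid rules determine $\theta$ | all | Corollary 12 |
| Entailment is $\mathrm{coNEXP}^{\mathrm{NP}}$-complete | each fixed rational | Theorem 17 |
| Doubly exponential samples suffice for refutation and can be necessary | each fixed rational | Lemma 16, Theorem 18 |

We have not given an explicit complete family of rules. By Theorem 9 and Corollary 12, any such family must contain rules with arbitrarily many premises and must depend on the threshold.

## References

[1] S. A. Cook. The complexity of theorem-proving procedures. *Proceedings of STOC*, 1971.

[2] R. Fagin, J. Y. Halpern and N. Megiddo. A logic for reasoning about probabilities. *Information and Computation* 87, 1990.

[3] T. Flaminio, L. Godo, R. Pino Pérez and L. Subirana. On Lockean beliefs that are deductively closed and minimal change. arXiv:2507.06042, 2025.

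[4] K. Georgatos. Entrenchment relations: a uniform approach to nonmonotonicity. arXiv:cs/0007040, 2000.

[5] K. Georgatos. To preference via entrenchment. *Annals of Pure and Applied Logic* 96, 1999.

[6] J. Hawthorne and D. Makinson. The quantitative/qualitative watershed for rules of uncertain inference. *Studia Logica* 86, 2007.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, Plenum, 1972.

[8] S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.

[9] H. E. Kyburg. *Probability and the Logic of Rational Belief*. Wesleyan University Press, 1961.

[11] D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.

[12] H. Leitgeb. Reducing belief simpliciter to degrees of belief. *Annals of Pure and Applied Logic* 164, 2013.

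[13] H. Lin and K. T. Kelly. A geo-logical solution to the lottery paradox, with applications to conditional logic. *Synthese* 186, 2012.

[14] M. Lück. Complete problems of propositional logic for the exponential hierarchy. arXiv:1602.03050, 2016.

[15] K. Mierzewski. Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495, 2025.

[16] J. B. Paris and R. Simmonds. O is not enough. *Review of Symbolic Logic* 2, 2009.

[17] A. D. Taylor and W. S. Zwicker. *Simple Games*. Princeton University Press, 1999.
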